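\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\rv}{\bm{r}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Convex Formulation of\\ Minimum-Cost Label Flipping in LLM Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An annotator who falsifies preference labels can change the policy to which a large language model (LLM) is aligned. For a linear reward model, Kusaka et al.\ showed that the cheapest falsification enforcing a given policy solves a convex program with linear constraints, and they bounded its value from both sides. We give a two-step proof of the reformulation. First, by $\log t\le t-1$, the labels predicted by the target reward form a successful attack. Second, changing the labels adds a linear function to the loss, and if a minimizer survives the change, that function is zero. The proof needs no auxiliary lemma, no formula for the gradient or Hessian of the loss, and no appeal to its convexity. The lower bound on the cost then takes one line, without Lagrangian duality. The argument also shows that all successful attacks give the victim the same loss function.
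\end{abstract}

\section{Introduction}

\paragraph{Vulnerability of preference data}
Reinforcement learning from human feedback (RLHF) \citep{ouyang} and direct preference optimization (DPO) \citep{dpo} align an LLM using pairwise comparisons of its outputs. Whoever labels those comparisons has some control over the final policy. To assess this risk, one needs to know how much must be changed in the labels to produce a prescribed behavior.

\paragraph{Minimum-cost poisoning}
\citet{kusaka} answered this question for a reward model that is linear in a fixed embedding. Their main theorem (Theorem~1 there) replaces the attacker's bilevel problem by the minimization of a norm under linear constraints. Their cost bounds (Theorems~2 and~3) and their post-processing method rest on this reformulation. Its proof passes through four lemmas and computes both the gradient and the Hessian of the loss. A fifth lemma, on strong duality, is used for the lower bound.

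\paragraph{Objective}
We seek a proof of the same results that is short and shows why the constraints are linear. We keep the original generality: the cost is any norm, the feature matrix may be rank deficient, the labels may lie on the boundary of the cube, and the loss is not regularized.

\paragraph{Contributions}
We prove the reformulation without deriving optimality equations for the victim's problem. We exhibit one label vector whose minimizers are evident, and subtract the loss of any other label vector from its loss. We then obtain the lower bound from the definition of the dual norm, and include the upper bound for completeness. As byproducts, the spanning assumption of the theorem is seen to be necessary for any attack to succeed, and one direction of the proof carries over to trainable embeddings.

\section{Preliminaries}

Let $\{(x_i,y_i,z_i)\}_{i=1}^N$ be a dataset of contexts $x_i\in\mathcal X$ and pairs of outputs $y_i,z_i\in\mathcal Y$. Under the Bradley--Terry model, a reward function $r$ predicts that $y_i$ is preferred to $z_i$ with probability
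\[
q_i(r)=\sigma\bigl(r(x_i,y_i)-r(x_i,z_i)\bigr)\in(0,1),
\qquad \sigma(t)=\frac{1}{1+e^{-t}}.
\]
The inverse of $\sigma$ is $s\mapsto\log\frac{s}{1-s}$. A \emph{label vector} $\theta\in[0,1]^N$ lists the probabilities with which the annotators report these preferences. The expected negative log-likelihood is
\begin{equation}\label{eq:loss}
\calL(r;\theta)=-\sum_{i=1}^N\Bigl[\theta_i\log q_i(r)+(1-\theta_i)\log\bigl(1-q_i(r)\bigr)\Bigr].
\end{equation}
Given a reward $r$, a reference policy $\piref>0$ and a parameter $\tau>0$, KL-regularized RLHF returns the policy
\begin{equation}\label{eq:policy}
\pi_r(y\mid x)=\frac{\piref(y\mid x)\exp\bigl(r(x,y)/\tau\bigr)}{Z_r(x)}.
\end{equation}
The normalizers $Z_r(x)$ are taken to be finite, so that these policies are defined. This is automatic when $\mathcal Y$ is finite.

\section{Related Works}

The usual way to analyze targeted poisoning is to replace the learner by its optimality conditions \citep{mei}. For preference learning, \citet{nika} bound the number of comparisons that an attacker must synthesize to enforce a policy, while \citet{kusaka} allow only the labels of existing comparisons to change.

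The closest later work is \citet{yang}, on binary flips in log-linear DPO. They show that a flip shifts the gradient by a vector independent of the parameter (their Theorem~3.1), and they obtain a linear constraint from the first-order condition. Their loss has a ridge penalty, and they use its strong convexity to pass from stationarity to the trained policy. The loss \eqref{eq:loss} may have many minimizers or none. Applied to it, this route needs the gradient formula, convexity to show that stationary points are minimizers, and strict convexity modulo a kernel to show that all minimizers give one policy. These are also the steps taken by \citet{kusaka}.

Our ingredients are classical. The linear constraint is a form of the likelihood equations for log-linear and logit models \citep{birch,haberman}. The fact that labels enter the logistic loss only through a linear term is the sufficiency property of exponential families; see \citet[Theorem~3]{patrini}. The gradient shift of \citet{yang} is its derivative. Combining this property with Gibbs' inequality is familiar from information projection and maximum entropy \citep{csiszar,dellapietra,collins}. There one must also prove that a moment-matching point exists in the closure of the model, whereas here the attacker's target supplies that point. The identification of rewards that differ by a function of the context appears in \citet{dpo}. Our contribution is to arrange these ideas into a short complete proof of the poisoning theorem. No result cited in this section is assumed in our proofs.

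\section{Threat Model}

We use the model of \citet{kusaka}.

\paragraph{Victim}
The victim has an embedding $\phi:\mathcal X\times\mathcal Y\to\R^n$ and uses the rewards $r=\rv^\T\phi$ with $\rv\in\R^n$. We write $\calL(\rv;\theta)$ for $\calL(r;\theta)$. Let $\Phi\in\R^{n\times N}$ have columns $\phi(x_i,y_i)-\phi(x_i,z_i)$, so that $q(r)=\sigma(\Phi^\T\rv)$ coordinatewise. On receiving $\theta$, the victim picks an element of
\[
\calM(\theta)=\argmin_{\rv\in\R^n}\calL(\rv;\theta)
\]
and deploys the policy \eqref{eq:policy}.

\paragraph{Attacker}
The attacker has a target reward $r_A=\rv_A^\T\phi$ and is content with any element of
\[
\calR_A=\{\rv\in\R^n:\pi_r=\pi_{r_A}\}.
\]
Replacing the original labels $\theta_O\in[0,1]^N$ by $\theta$ costs $\norm{\theta-\theta_O}$, where $\norm{\cdot}$ is any norm on $\R^N$.

The target is represented by a label vector $\theta_A$. This may be the vector $q(r_A)$ of predicted probabilities, as in the proof of \citet{kusaka}. It may also be any $\theta_A\in[0,1]^N$ with $\rv_A\in\calM(\theta_A)$, as in their application, where $r_A$ is trained on the output of another attack. All our statements cover both choices.

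\section{Minimum Cost Attack}

Call $\theta$ \emph{successful} if training has a solution and every solution gives the target policy. The attacker's problem is
\begin{equation}\label{eq:attack}
\min_{\theta\in[0,1]^N}\ \norm{\theta-\theta_O}
\quad\text{s.t.}\quad \emptyset\ne\calM(\theta)\subseteq\calR_A .
\end{equation}

\begin{remark}
\citet{kusaka} leave the condition $\calM(\theta)\neq\emptyset$ implicit. It cannot be dropped. Take one context and two outputs, with $n=N=1$, $\Phi=1$, $\theta_O=1$, $\rv_A=0$ and $\theta_A=\frac12$. The loss $\calL(\rv;1)=\log(1+e^{-\rv})$ has no minimizer, so the inclusion alone holds vacuously at cost zero. The program \eqref{eq:convex} below has positive value.
\end{remark}

\subsection{Fixed Embedding}

All proofs are in Appendix~\ref{app:proofs}. The one hypothesis is that the observed feature differences span all the others.

\begin{assumption}\label{asm}
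Every difference $\phi(x,y)-\phi(x,z)$, with $x\in\mathcal X$ and $y,z\in\mathcal Y$, lies in the column space $\col(\Phi)$.
\end{assumption}

\begin{theorem}[{\citealp[Theorem~1]{kusaka}}]\label{thm:main}
Under Assumption~\ref{asm}, a label vector $\theta$ is successful if and only if $\Phi\theta=\Phi\theta_A$. Hence the substitution $\zeta=\theta-\theta_O$ turns \eqref{eq:attack} into the convex program
\begin{equation}\label{eq:convex}
\min_{\zeta}\ \norm{\zeta}
\quad\text{s.t.}\quad
\Phi\zeta=\Phi(\theta_A-\theta_O),\qquad
-\theta_O\le\zeta\le\bm1-\theta_O ,
\end{equation}
where the inequalities are coordinatewise.
\end{theorem}

The reason is that a smooth function cannot be tilted by a nonzero linear function and keep one of its minimizers. Relabeling tilts the loss, so the only freedom left to a successful attacker is to move the labels along $\ker\Phi$, which does not change the loss at all.

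Let $c^*$ be the value of \eqref{eq:convex}, and put $\delta=\theta_A-\theta_O$. The value is attained because the feasible set is compact and contains $\delta$. Let $P=\Phi^\dagger\Phi$ be the orthogonal projection onto the row space of $\Phi$, and let $\norm{u}_*=\max_{\norm{\zeta}\le1}u^\T\zeta$ be the dual norm.

\begin{theorem}[{\citealp[Theorem~2]{kusaka}}]\label{thm:lower}
If $P\delta=0$, then $c^*=0$. Otherwise,
\[
c^*\ \ge\ \frac{\norm{P\delta}_2^2}{\norm{P\delta}_*}.
\]
\end{theorem}

\begin{theorem}[{\citealp[Theorem~3]{kusaka}}]\label{thm:upper}
Put $\theta^*=\theta_O+P\delta$ and
\[
\alpha^*=\max\bigl\{\norm{\theta^*-\tfrac12\bm1}_\infty-\tfrac12,\ 0\bigr\},
\qquad
\bar\alpha=\tfrac12-\norm{\theta_A-\tfrac12\bm1}_\infty .
\]
Then
\[
c^*\ \le\ \min\left\{\left\lVert\frac{\alpha^*I+\bar\alpha P}{\alpha^*+\bar\alpha}\,\delta\right\rVert,\ \norm{\delta}\right\},
\]
where the fraction is read as $P$ if $\alpha^*=\bar\alpha=0$.
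\end{theorem}

\begin{remark}
In the original statement the norm in $\bar\alpha$ has no subscript. The original proof uses the maximum norm, as we do. We have also specified the two cases in which a denominator vanishes.
\end{remark}

The hypothesis of Theorem~\ref{thm:main} cannot be weakened.

\begin{proposition}\label{prop:necessary}
If Assumption~\ref{asm} fails, then no label vector is successful, whatever the target.
\end{proposition}

\subsection{Adaptive Embedding}

Suppose now that the victim trains both $\rv$ and $\omega$ in $r=\rv^\T\phi_\omega$. Let $\Phi_\omega$ be the matrix associated with $\phi_\omega$, and let $r_A=\rv_A^\T\phi_{\omega_A}$. In this setting \citet{kusaka} ask only that $r_A$ be one of the minimizers. The necessity half of our proof still applies, and it does not use Assumption~\ref{asm}.

\begin{proposition}\label{prop:adaptive}
Let $\theta_A=q(r_A)$. If $r_A$ minimizes $\calL(\cdot\,;\theta)$ over the adaptive model, then $\Phi_{\bar\omega}\theta=\Phi_{\bar\omega}\theta_A$ for every representation $r_A=\bar{\rv}^\T\phi_{\bar\omega}$.
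\end{proposition}

Take $\bar\omega=\omega_A$ and multiply by $\rv_A^\T$. It follows that such an attack costs at least the value of \eqref{eq:convex} with $\Phi$ replaced by the single row $\rv_A^\T\Phi_{\omega_A}$. This value is the lower bound appearing in Theorem~6 of \citet{kusaka}.

\section{Discussion}

Table~\ref{tab:compare} compares the two proofs. The main saving comes from starting at the labels $q(r_A)$. For them, one scalar inequality and its equality case show at once that a minimizer exists and what all the minimizers are. This replaces the three steps of the first-order route. The remaining calculus is the fact that a differentiable function has zero gradient at a minimizer, and the only gradient we compute is that of a linear function. For the upper bound we use the original construction and claim no new idea.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
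Step & \citet{kusaka} & This paper\\
\midrule
Success implies the constraint & gradient formula & subtract two losses\\
The target is a minimizer & Hessian and convexity & $\log t\le t-1$\\
All minimizers give its policy & Hessian quadratic form & the equality case\\
Lower bound & Lagrangian, strong duality & $u^\T\zeta\le\norm{u}_*\norm{\zeta}$\\
Upper bound & a point on a segment & the same point\\
\bottomrule
\end{tabular}
\caption{Tools used to prove Theorems~\ref{thm:main}--\ref{thm:upper}.}\label{tab:compare}
\end{table}

The proof also shows that all feasible points of \eqref{eq:convex} give the same loss function. Passing from $\theta_A$ to a cheaper feasible label vector therefore has no effect on any training procedure that depends on the labels only through that function. This includes full-batch gradient descent with early stopping or with a label-independent penalty.

The limitations are those of the model. Labels are continuous and the target must be reached exactly, so nothing here controls the effect of rounding to binary labels. For adaptive embeddings we obtain only a necessary condition.

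\begin{thebibliography}{99}

\bibitem[Birch(1963)]{birch}
M.~W. Birch. Maximum likelihood in three-way contingency tables. \emph{Journal of the Royal Statistical Society, Series B}, 25:220--233, 1963.

\bibitem[Collins et~al.(2002)]{collins}
M.~Collins, R.~E. Schapire, and Y.~Singer. Logistic regression, AdaBoost and Bregman distances. \emph{Machine Learning}, 48:253--285, 2002.

\bibitem[Csisz\'ar(1975)]{csiszar}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158, 1975.

\bibitem[Della~Pietra et~al.(1997)]{dellapietra}
S.~Della Pietra, V.~Della Pietra, and J.~Lafferty. Inducing features of random fields. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 19:380--393, 1997.

\bibitem[Haberman(1973)]{haberman}
S.~J. Haberman. Log-linear models for frequency data: Sufficient statistics and likelihood equations. \emph{Annals of Statistics}, 1:617--632, 1973.

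\bibitem[Kusaka et~al.(2025)]{kusaka}
S.~Kusaka, K.~Saito, M.~Kudo, T.~Tanabe, A.~Wachi, and Y.~Akimoto. Cost-minimized label-flipping poisoning attack to LLM alignment. arXiv:2511.09105, 2025.

\bibitem[Mei and Zhu(2015)]{mei}
S.~Mei and X.~Zhu. Using machine teaching to identify optimal training-set attacks on machine learners. In \emph{AAAI}, 2015.

\bibitem[Nika et~al.(2025)]{nika}
A.~Nika, J.~N\"other, D.~Mandal, et~al. Policy teaching via data poisoning in learning from human preferences. arXiv:2503.10228, 2025.

\bibitem[Ouyang et~al.(2022)]{ouyang}
L.~Ouyang et~al. Training language models to follow instructions with human feedback. In \emph{NeurIPS}, 2022.

\bibitem[Patrini et~al.(2016)]{patrini}
G.~Patrini, F.~Nielsen, R.~Nock, and M.~Carioni. Loss factorization, weakly supervised learning and label noise robustness. In \emph{ICML}, 2016. arXiv:1602.02450.

\bibitem[Rafailov et~al.(2023)]{dpo}
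R.~Rafailov, A.~Sharma, E.~Mitchell, S.~Ermon, C.~D. Manning, and C.~Finn. Direct preference optimization: Your language model is secretly a reward model. In \emph{NeurIPS}, 2023.

\bibitem[Yang et~al.(2026)]{yang}
C.~Yang, W.~Xu, and L.~Lai. Efficient preference poisoning attack on offline RLHF. In \emph{ICML}, 2026. arXiv:2605.02495.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $p=q(r_A)$, and write $q=q(r)$ for a general reward $r=\rv^\T\phi$.

\emph{Step 1: the labels $p$ are successful.} Since $\log t\le t-1$, with equality only at $t=1$,
\begin{equation}\label{eq:gibbs}
\calL(\rv_A;p)-\calL(\rv;p)
=\sum_i\Bigl[p_i\log\frac{q_i}{p_i}+(1-p_i)\log\frac{1-q_i}{1-p_i}\Bigr]
\le\sum_i\bigl[(q_i-p_i)+(p_i-q_i)\bigr]=0,
\end{equation}
with equality exactly when $q=p$ (this is Gibbs' inequality). As $\sigma$ is injective, $\rv\in\calM(p)$ if and only if $\rv-\rv_A$ is orthogonal to the columns of $\Phi$. By Assumption~\ref{asm}, this means that it is orthogonal to every $\phi(x,y)-\phi(x,z)$, that is, $r(x,y)-r_A(x,y)$ does not depend on $y$. By \eqref{eq:policy}, this in turn means that for each $x$ the probability distributions $\pi_r(\cdot\mid x)$ and $\pi_{r_A}(\cdot\mid x)$ are proportional, or equivalently equal. Thus $\calM(p)=\calR_A$, a set that contains $\rv_A$.

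\emph{Step 2: compare any $\theta$ with $p$.} By \eqref{eq:loss},
\begin{equation}\label{eq:tilt}
\calL(\rv;p)-\calL(\rv;\theta)=\sum_i(\theta_i-p_i)\log\frac{q_i}{1-q_i}=\rv^\T\Phi(\theta-p).
\end{equation}
If $\Phi\theta=\Phi p$, the two losses coincide, so $\theta$ is successful. Conversely, suppose that $\calM(\theta)$ meets $\calR_A$, as it does when $\theta$ is successful. Then the two losses, which are differentiable on $\R^n$, have a common minimizer. Their difference has zero gradient there, and by \eqref{eq:tilt} this gradient is $\Phi(\theta-p)$. So $\Phi\theta=\Phi p$.

The last implication applies to $\theta_A$ and gives $\Phi\theta_A=\Phi p$. Hence $\theta$ is successful if and only if $\Phi\theta=\Phi\theta_A$. Substituting $\theta=\theta_O+\zeta$ in \eqref{eq:attack} gives \eqref{eq:convex}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $u=P\delta$. If $u=0$, then $\Phi\delta=0$ and $\zeta=0$ is feasible. In general, a feasible $\zeta$ differs from $u$ by an element of $\ker\Phi$, which is orthogonal to $u$. Therefore
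\[
\norm{u}_2^2=u^\T\zeta\le\norm{u}_*\norm{\zeta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Since $\delta$ is feasible, $c^*\le\norm{\delta}$. For the other term we use the point chosen by \citet{kusaka}. Put $\lambda=\bar\alpha/(\alpha^*+\bar\alpha)$, or $\lambda=1$ if $\alpha^*=\bar\alpha=0$. Then $\lambda\in[0,1]$ and $\lambda\alpha^*=(1-\lambda)\bar\alpha$. Let $\theta=\lambda\theta^*+(1-\lambda)\theta_A$. From $\Phi P=\Phi$ we get $\Phi\theta=\Phi\theta_A$, and
\[
\norm{\theta-\tfrac12\bm1}_\infty\le\lambda\bigl(\tfrac12+\alpha^*\bigr)+(1-\lambda)\bigl(\tfrac12-\bar\alpha\bigr)=\tfrac12 .
\]
So $\theta-\theta_O=\bigl((1-\lambda)I+\lambda P\bigr)\delta$ is feasible for \eqref{eq:convex}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:necessary}}

\begin{proof}
Let $d=\phi(x,y)-\phi(x,z)\notin\col(\Phi)$, and let $h\neq0$ be the component of $d$ orthogonal to $\col(\Phi)$. Replacing $\rv$ by $\rv+h$ leaves every loss unchanged, because $\Phi^\T h=0$. It multiplies the ratio $\pi_r(y\mid x)/\pi_r(z\mid x)$ by $\exp(h^\T d/\tau)=\exp(\norm{h}_2^2/\tau)\ne1$. So every nonempty $\calM(\theta)$ contains two vectors with different policies.
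\end{proof}

\subsection{Proof of Proposition~\ref{prop:adaptive}}

\begin{proof}
Freeze the embedding at $\phi_{\bar\omega}$. The vector $\bar{\rv}$ minimizes $\calL(\cdot\,;\theta)$ by hypothesis, and it minimizes $\calL(\cdot\,;\theta_A)$ by \eqref{eq:gibbs}. By \eqref{eq:tilt}, the difference of these losses is $\rv\mapsto\rv^\T\Phi_{\bar\omega}(\theta-\theta_A)$. Its gradient vanishes at $\bar{\rv}$, so $\Phi_{\bar\omega}\theta=\Phi_{\bar\omega}\theta_A$.
\end{proof}

\end{document}
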